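\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for relaxed Zeng reformulations of nonlinear pessimistic bilevel programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zeng's reformulation turns a pessimistic bilevel problem into an optimistic one. In \cite{ParraSalas}, J.~Parra and D.~Salas proved that approximate minimizers of its relaxations accumulate at pessimistic solutions as the tolerances vanish. Their proof rests on a stability analysis of the inner maximization problem. In this note, we prove their theorem in full without that analysis. We replace it by one observation: the responses that cost the leader too much form a fixed compact set, on which the follower is suboptimal by a positive margin.
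\end{abstract}

\section{Introduction}

In a bilevel problem, the cost of a leader's decision depends on how a follower responds to it. The follower may have several optimal responses, and a pessimistic leader plans for the most expensive one. B.~Zeng \cite{Zeng} showed that this problem can be written as an optimistic one: the leader proposes a reference response, and an adversary picks the worst response that serves the follower at least as well.

Parra and Salas \cite{ParraSalas} observed that this reformulation may destroy constraint qualification, and that giving the adversary a slack $\varepsilon>0$ prevents the loss. Under convexity, the relaxed problem can then be written as a mathematical program with complementarity constraints. Their main result, \cite[Theorem~5.2]{ParraSalas}, justifies the relaxation by showing that its approximate minimizers recover the value and solutions of the pessimistic problem in the limit.

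Approximation through $\varepsilon$-optimal responses goes back at least to Loridan and Morgan \cite{LoridanMorgan}; see also \cite{Wiesemann,LignolaMorgan,Lampariello} and the survey \cite{Caruso}. Convergence is usually derived from the limiting behavior of a relaxed worst-case value function. Upper semicontinuity of this function is proved by a subsequence argument in \cite[Lemma~5.1]{ParraSalas}. Its analogue for the Scholtes relaxation is a hypothesis of \cite[Theorem~3.2]{Benchouk}. For a penalized approximation, \cite[Section~2.2]{Cao} proceeds through epi-convergence.

In this note, we exchange the roles of the two objectives. Instead of maximizing the leader's cost over the nearly optimal responses, which vary with $\varepsilon$, we minimize the follower's cost over the expensive responses, which do not. The stability analysis is then replaced by a single strict inequality.

The underlying principle, that a compact set containing no minimizer is uniformly suboptimal, is folklore. It is familiar in statistics from the notion of a well-separated optimum \cite[Section~5.2]{vanderVaart}. In bilevel programming, requiring each response to be either acceptable or suboptimal is the idea behind the semi-infinite reformulation of \cite{Wiesemann}, and our margin is akin to the radius of near-optimal feasibility of \cite{Besancon}. Our contribution is the use of this principle to shorten the proof of the convergence theorem.

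\subsection{Preliminaries}

Given $\delta\geq0$, a feasible point of a minimization problem is a \emph{$\delta$-minimizer} if its objective value exceeds the infimum by at most $\delta$. The case $\delta=0$ gives the \emph{global minimizers}. Lower-level problems are always solved exactly and globally.

The only result we invoke is the Weierstrass theorem: a continuous real function on a nonempty compact set attains its minimum and its maximum. A minimum over the empty set is $+\infty$ by convention.

\section{Pessimistic problem and assumptions}

The setting is that of \cite{ParraSalas}. The leader chooses $x\in X\subset\R^p$. The follower's feasible and optimal responses are
\begin{align*}
K(x)&=\{y\in\R^q\mid h_i(x,y)=0\ \ \forall i\in I,\quad g_j(x,y)\leq0\ \ \forall j\in J\},\\
S(x)&=\argmin_{y\in K(x)}f(x,y),
\end{align*}
where $I$ and $J$ are finite and $f,h_i,g_j:X\times\R^q\to\R$. Given the leader's cost $F:X\times\R^q\to\R$, the pessimistic problem is
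\begin{equation}\label{eq:PBP}
\min_{x\in X}\varphi(x),\qquad\text{where}\quad\varphi(x)=\max_{y\in S(x)}F(x,y).\tag{PBP}
\end{equation}
The next two hypotheses are Assumptions~1 and~3 of \cite{ParraSalas}.

\begin{assumption}\label{as:standard}
The set $X$ is nonempty and compact, and there is a compact set $Y\subset\R^q$ such that:
\begin{enumerate}
\item[(i)] $\emptyset\neq K(x)\subset Y$ for all $x\in X$;
\item[(ii)] $F$, $f$, $h_i$ and $g_j$ have continuous restrictions to $X\times Y$.
\end{enumerate}
\end{assumption}

Each $K(x)$ is then a closed subset of $Y$, hence compact. By the Weierstrass theorem, $S(x)$ is nonempty and compact, and $\varphi$ is well defined and bounded.

\begin{assumption}\label{as:lsc}
The function $\varphi$ is lower semicontinuous on $X$.
\end{assumption}

\section{Relaxed Zeng reformulation}

For $\varepsilon\geq0$, $x\in X$ and $\hat y\in K(x)$, put
\[
\widehat K(x,\hat y,\varepsilon)=\{y\in K(x)\mid f(x,y)\leq f(x,\hat y)+\varepsilon\},
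\]
and consider the optimistic problem
\begin{equation}\label{eq:Z}
\tag{$\mathcal Z_\varepsilon$}
\begin{array}{cl}
\displaystyle\min_{x,\hat y,y}&F(x,y)\\
\text{s.t.}&\begin{cases}
x\in X,\ \hat y\in K(x),\\
y\text{ maximizes }F(x,\cdot)\text{ over }\widehat K(x,\hat y,\varepsilon).
\end{cases}
\end{array}
\end{equation}
Problem $(\mathcal Z_0)$ is Zeng's reformulation, and the problems with $\varepsilon>0$ are its relaxations. Under Assumption~\ref{as:standard}, the set $\widehat K(x,\hat y,\varepsilon)$ is compact and contains $\hat y$. Hence every pair $(x,\hat y)$ with $x\in X$ and $\hat y\in K(x)$ extends to a feasible triple.

\section{Convergence of the approximation scheme}

The following is \cite[Theorem~5.2]{ParraSalas}, with zero tolerances also allowed.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:standard} and~\ref{as:lsc} hold. For each $n$, let $(x_n,\hat y_n,y_n)$ be a $\delta_n$-minimizer of $(\mathcal Z_{\varepsilon_n})$, where $\varepsilon_n,\delta_n\geq0$ tend to zero. Then:
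\begin{enumerate}
\item[(i)] $\varphi$ attains its infimum, and $F(x_n,y_n)\to\min_X\varphi$.
\item[(ii)] Each accumulation point $x^*$ of $(x_n)$ is a global minimizer of~\eqref{eq:PBP}.
\item[(iii)] For such a point $x^*$, every triple $(x^*,\hat z^*,z^*)$ with $\hat z^*\in S(x^*)$ and $z^*\in\argmax_{z\in S(x^*)}F(x^*,z)$ is a global minimizer of $(\mathcal Z_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $v=\inf_X\varphi$. Since $S(x)\subset\widehat K(x,\hat y,\varepsilon)$, every feasible triple $(x,\hat y,y)$ of~\eqref{eq:Z}, for any $\varepsilon\geq0$, satisfies
\begin{equation}\label{eq:lower}
v\leq\varphi(x)\leq F(x,y).
\end{equation}

Given $t>v$, pick $x\in X$ with $\varphi(x)<t$, and pick $\hat y\in S(x)$. The compact set $B=\{y\in K(x)\mid F(x,y)\geq t\}$ is disjoint from $S(x)$, so
\begin{equation}\label{eq:gap}
\min_{y\in B}f(x,y)>f(x,\hat y).
\end{equation}
Thus $\widehat K(x,\hat y,\varepsilon_n)$ misses $B$ for all large $n$, and $(x,\hat y)$ extends to a feasible triple of $(\mathcal Z_{\varepsilon_n})$ with value less than $t$. For these $n$,
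\[
v\leq\varphi(x_n)\leq F(x_n,y_n)<t+\delta_n.
\]
As $t>v$ is arbitrary, both $\varphi(x_n)$ and $F(x_n,y_n)$ tend to $v$.

Since $X$ is compact, $(x_n)$ has accumulation points, and Assumption~\ref{as:lsc} gives $\varphi(x^*)\leq v$ at each of them. This proves (i) and (ii). Finally, $\widehat K(x^*,\hat z^*,0)=S(x^*)$, so the triple in (iii) is feasible for $(\mathcal Z_0)$ with value $\varphi(x^*)=v$. It is optimal by~\eqref{eq:lower}.
\end{proof}

\section{Comparison and scope}

The proof in \cite{ParraSalas} relies on four preliminary facts:
\begin{enumerate}
\item The inner value function $(x,\hat y,\varepsilon)\mapsto\max\{F(x,y)\mid y\in\widehat K(x,\hat y,\varepsilon)\}$ is upper semicontinuous (Lemma~5.1, part~1).
\item This function is monotone and right-continuous in $\varepsilon$ (Lemma~5.1, part~2).
\item Problem~\eqref{eq:PBP} has a global minimizer, which serves as the comparison point.
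\item Problems~\eqref{eq:PBP} and $(\mathcal Z_0)$ are equivalent (Proposition~3.1).
\end{enumerate}
Inequality~\eqref{eq:gap} replaces the first two, which are the analytic core of that proof. The third becomes a conclusion. The required half of the fourth comes from reusing~\eqref{eq:lower} at $\varepsilon=0$. The bound~\eqref{eq:lower}, which is Zeng's basic observation, and the final appeal to lower semicontinuity are common to both proofs.

One can shorten the argument of \cite{ParraSalas} by fixing $(x,\hat y)$ in its lemma. Even then, one must choose a maximizer for each $\varepsilon_n$, extract a convergent subsequence realizing the upper limit of the values, and pass to the limit in the constraint and in the objective. None of these steps occurs above, because $B$ does not depend on $n$. Inequality~\eqref{eq:gap} needs only that $f(x,\cdot)$ attains its minimum on a compact set, the same fact that makes $S(x)$ nonempty.

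\begin{remark}
The margin $\gamma=\min_{y\in B}f(x,y)-f(x,\hat y)$ is an exact threshold: the feasible triples of~\eqref{eq:Z} extending $(x,\hat y)$ have value less than $t$ if and only if $\varepsilon<\gamma$. Indeed, $\widehat K(x,\hat y,\varepsilon)$ misses $B$ when $\varepsilon<\gamma$, and otherwise it contains a minimizer of $f(x,\cdot)$ over $B$.
\end{remark}

\begin{remark}
The proof that $\varphi(x_n)$ and $F(x_n,y_n)$ tend to $v$ uses no topology on $X$. It applies unchanged whenever $v$ is finite and, for each $x$, the set $K(x)$ is nonempty and compact, $f(x,\cdot)$ is lower semicontinuous on it, and $F(x,\cdot)$ is upper semicontinuous on it. These conditions keep $S(x)$, $\widehat K(x,\hat y,\varepsilon)$ and $B$ compact, and the extrema over $y$ are still attained.
\end{remark}

The compactness used in~\eqref{eq:gap} cannot simply be dropped, even when all the bilevel problems involved have solutions.

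\begin{example}
Take $X=\{0\}$, $K(0)=[0,+\infty)$, $f(0,y)=ye^{-y}$ and $F(0,y)=\min\{y,1\}$. Then $S(0)=\{0\}$ and $v=0$. For $0<t\leq1$, the set $B=[t,+\infty)$ is closed and disjoint from $S(0)$, but $\inf_{y\in B}f(0,y)=0$, so there is no margin. For each $\varepsilon>0$ and $\hat y\in K(0)$, the set $\widehat K(0,\hat y,\varepsilon)$ contains all large $y$. The optimal value of~\eqref{eq:Z} is therefore $1$ for every $\varepsilon>0$, and does not tend to $v$.\hfill$\Diamond$
\end{example}

\begin{thebibliography}{99}

\bibitem{Benchouk}
I.~Benchouk, K.~Nachi, and A.~Zemkoho.
Scholtes relaxation method for pessimistic bilevel optimization.
Preprint arXiv:2110.13755, 2021.

\bibitem{Besancon}
M.~Besan\c{c}on, M.~F. Anjos, and L.~Brotcorne.
Near-optimal robust bilevel optimization.
Preprint arXiv:1908.04040, 2019.

\bibitem{Cao}
Q.~Cao, S.~Zeng, and J.~Zhang.
A single-loop gradient algorithm for pessimistic bilevel optimization via smooth approximation.
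Preprint arXiv:2509.26240, 2025.

\bibitem{Caruso}
F.~Caruso, M.~B. Lignola, and J.~Morgan.
Regularization and approximation methods in Stackelberg games and bilevel optimization.
In \emph{Bilevel Optimization: Advances and Next Challenges}, pages 77--138. Springer, Cham, 2020.

\bibitem{Lampariello}
L.~Lampariello, S.~Sagratella, and O.~Stein.
The standard pessimistic bilevel problem.
\emph{SIAM J. Optim.}, 29(2):1634--1656, 2019.

\bibitem{LignolaMorgan}
M.~B. Lignola and J.~Morgan.
Inner regularizations and viscosity solutions for pessimistic bilevel optimization problems.
CSEF Working Paper 435, University of Naples Federico II, 2016.

\bibitem{LoridanMorgan}
P.~Loridan and J.~Morgan.
$\varepsilon$-regularized two-level optimization problems: approximation and existence results.
In \emph{Optimization (Varetz, 1988)}, Lecture Notes in Math. 1405, pages 99--113. Springer, 1989.

\bibitem{ParraSalas}
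J.~Parra and D.~Salas.
Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming.
Preprint arXiv:2611.27717, 2026.

\bibitem{vanderVaart}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, Cambridge, 1998.

\bibitem{Wiesemann}
W.~Wiesemann, A.~Tsoukalas, P.-M. Kleniati, and B.~Rustem.
Pessimistic bilevel optimization.
\emph{SIAM J. Optim.}, 23(1):353--380, 2013.

\bibitem{Zeng}
B.~Zeng.
A practical scheme to compute the pessimistic bilevel optimization problem.
\emph{INFORMS J. Comput.}, 32(4):1128--1142, 2020.

\end{thebibliography}

\end{document}
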